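\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vrho}{\varrho}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A Short Convergence Proof for $\ell_0$ Image Restoration]
{A Short Convergence Proof for Block Coordinate Descent in
Wavelet Frame Based $\ell_0$ Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhang, Dong and Lu \cite{ZDL} restore images by penalizing the number of
nonzero wavelet frame coefficients, and they solve the resulting penalty
subproblems by block coordinate descent (BCD). Their main theorem states
that, for an injective imaging operator and no constraints, the BCD iterates
are bounded and all their cluster points are local minimizers. We give a
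short, self-contained proof. It attaches to a cluster point one convex
function of the image alone, and reads off from this function both local
minimality and the fixed point property. The proof uses no derivative, no
formula for the image update and no estimate of the step length. Combined
with Hoffman's error bound, the same comparison shows that the images
converge linearly for every imaging operator and every polyhedral constraint
set.
\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

Images have sparse approximations in wavelet frames, and the most direct way
to exploit this is to count nonzero coefficients. The count is discontinuous
and nonconvex, so even simple algorithms for such models need a convergence
analysis of their own. This paper simplifies one such analysis.

\subsection{Image Restoration by $\ell_0$ Minimization}

The task is to recover an image $u\in\R^n$ from noisy data $f\approx Au$,
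where $A\in\R^{d\times n}$ may describe a blur, a mask or a tomographic
projection. Let $W\in\R^{m\times n}$ be a tight frame transform, so that
$W^\top W=I$. Zhang, Dong and Lu \cite{ZDL} penalize a weighted $\ell_0$
``norm'' of $Wu$. Their penalty decomposition method introduces a variable
$\alpha$ for $Wu$, couples the two by a quadratic term, and minimizes
alternately in $u$ and in $\alpha$. This inner loop is the block coordinate
descent (BCD) method.

Their convergence theory has three parts, numbered here as in the arXiv
version. For any convex constraint set, fixed points of the BCD method are
local minimizers of the penalty function (Theorem 2.2). If there is no
constraint and $A^\top A\succ0$, the iterates are bounded and their cluster
points are fixed points (Theorem 2.3). Under the same assumptions, cluster
points therefore exist and are local minimizers (Theorem 2.4). We prove all
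three statements.

\subsection{Existing Convergence Analyses}

In \cite{ZDL}, the image is eliminated by a matrix inversion, which turns the
method into iterative hard thresholding. A surrogate function in the manner
of Blumensath and Davies \cite{BD} shows that
$W^\top(\alpha^{q+1}-\alpha^q)\to0$ for the iterates $\alpha^q$, and spectral
estimates then give boundedness. Local minimality comes from a separate
expansion of the objective around a fixed point.

The closest later work is that of Lu and Zhang \cite[Section 4]{LZ}, who
treat the BCD method for general $\ell_0$ problems and need no surrogate.
They first use the monotonicity of the objective values to show that a
cluster point is optimal in each block. A separate lemma then combines the
first-order optimality condition with the gradient inequality in both
variables to obtain local minimality. Adapting this argument, and noting that
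the sublevel sets are bounded when $A^\top A\succ0$, gives the simplest
earlier proof known to us.

Convergence of the whole sequence is known for related schemes in which the
thresholding step is damped (see \cite{FXY} and its references). For the
undamped scheme studied here, \cite[Section 3]{FXY} records it as uncertain
in general.

\subsection{Motivations and Contributions}

Both earlier proofs go from cluster points to fixed points, and then start
again to go from fixed points to local minimizers. We do both at once. The
zero pattern of a cluster point $(u^*,\alpha^*)$ defines a convex function
$E$ of $u$ alone. The penalty function $p$ satisfies
\begin{equation}\label{chain}
p(u^*,\alpha^*)=E(u^*)\le E(u)\le p(u,\alpha)
\end{equation}
for all feasible $(u,\alpha)$ that either have $\alpha=\alpha^*$ or are close
to $(u^*,\alpha^*)$. The first case gives the optimality of $u^*$ needed for
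a fixed point, and the second is local minimality.

The ingredients have precedents. We use monotonicity as in \cite{LZ}. The gap
in the range of hard thresholding is used to freeze the support in
\cite{BD,FW}. The link between local minimizers and convex problems on a
fixed support is in \cite[Proposition 2.3]{Nikolova} and \cite{LZ}, and
proximal methods for minima of finitely many convex functions are studied in
\cite{DT}. Testing a quadratic upper bound along a segment is a technique of
Nesterov \cite{Nesterov}, which Mairal \cite{Mairal} applied to general
majorization schemes. What we add is the use of the comparison
\eqref{sandwich} below to replace both stages of the earlier proofs.

\subsection*{Contributions}
\begin{itemize}
\item[1)] We derive the three theorems of \cite{ZDL} from one short argument
that relies on no cited result. It allows zero weights and arbitrary
tie-breaking in the thresholding step, as \cite{ZDL} does.
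\item[2)] As a supplement, we remove the assumption $A^\top A\succ0$, allow
polyhedral constraints, and show that the images converge linearly. An
example shows that the coefficients need not converge.
\end{itemize}

Section \ref{method} contains the proofs and Section \ref{example} the
example.

\section{Model and Algorithm}\label{method}

Throughout, $\|\cdot\|_2$ is the Euclidean norm, $X\succ0$ means that $X$ is
symmetric positive definite, and $\|x\|_D^2=x^\top Dx$ for a fixed $D\succ0$.
For a scalar $a$, the quantity $\|a\|_0$ is $0$ if $a=0$ and $1$ otherwise.
The index $i$ runs over $\{1,\ldots,m\}$.

\subsection{Model}

Let $\cY\subseteq\R^n$ be nonempty and convex, and let $\lambda_i\ge0$ and
$\vrho>0$. The penalty subproblem of \cite{ZDL} is
\begin{equation}\label{problem}
\min\{p(u,\alpha):\ u\in\cY,\ \alpha\in\R^m\},
\end{equation}
where
\[
p(u,\alpha):=\frac12\|Au-f\|_D^2
+\sum_i\Big(\lambda_i\|\alpha_i\|_0
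+\frac\vrho2\big((Wu)_i-\alpha_i\big)^2\Big).
\]
For a vector $\alpha$ let
$Z(\alpha):=\{i:\ \alpha_i=0\text{ and }\lambda_i>0\}$. For an index set $Z$
define the continuous convex function
\[
E_Z(u):=\frac12\|Au-f\|_D^2+\sum_{i\in Z}\frac\vrho2(Wu)_i^2
+\sum_{i\notin Z}\lambda_i .
\]

\subsection{Algorithm for Problem \eqref{problem}}

A \emph{BCD sequence} is any sequence $\{(u^q,\alpha^q)\}_{q\ge1}$ obtained
from some $\alpha^0\in\R^m$ by
\begin{equation}\label{BCD}
u^{q+1}\in\Argmin_{u\in\cY}p(u,\alpha^q),\qquad
\alpha^{q+1}\in\Argmin_{\alpha\in\R^m}p(u^{q+1},\alpha).
\end{equation}
A pair $(u^*,\alpha^*)$ is a \emph{fixed point} if $u^*$ minimizes
$p(\cdot,\alpha^*)$ over $\cY$ and $\alpha^*$ minimizes $p(u^*,\cdot)$.
Write $p_q:=p(u^q,\alpha^q)$. By \eqref{BCD},
\begin{equation}\label{descent}
p_{q+1}\le p(v,\alpha^q)\quad\text{for all }v\in\cY,
\end{equation}
and the choice $v=u^q$ shows that $\{p_q\}$ is nonincreasing.

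\subsubsection{The subproblem in $\alpha$}
This subproblem separates over $i$. Any value of $\alpha_i$ other than $0$
and $(Wu)_i$ costs more than $(Wu)_i$ does. Comparing these two candidates,
with $\tau_i:=\sqrt{2\lambda_i/\vrho}$, gives the usual hard thresholding
rule: $\alpha$ minimizes $p(u,\cdot)$ if and only if, for every $i$,
\begin{equation}\label{rule}
\big[\,\alpha_i=0\ \text{ and }\ |(Wu)_i|\le\tau_i\,\big]
\quad\text{or}\quad
\big[\,\alpha_i=(Wu)_i\ \text{ and }\ |\alpha_i|\ge\tau_i\,\big].
\end{equation}

\subsubsection{The subproblem in $u$}
Directly from the definitions,
\[
p(v,\alpha)=E_{Z(\alpha)}(v)
+\frac\vrho2\sum_{i\notin Z(\alpha)}\big((Wv)_i-\alpha_i\big)^2 .
\]
Suppose that $(u,\alpha)$ satisfies \eqref{rule}. Then $\alpha_i=(Wu)_i$ for
all $i\notin Z(\alpha)$, including those with $\lambda_i=0$. The last sum is
thus at most $\|W(v-u)\|_2^2=\|v-u\|_2^2$, and
\begin{equation}\label{sandwich}
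E_{Z(\alpha)}(v)\le p(v,\alpha)\le E_{Z(\alpha)}(v)+\frac\vrho2\|v-u\|_2^2
\quad\text{for all }v\in\R^n .
\end{equation}
In particular, $p(u,\alpha)=E_{Z(\alpha)}(u)$.

\subsection{Convergence of the BCD method}\label{main}

We begin with the cluster points, for which no assumption on $A$ is needed.

\begin{theorem}\label{cluster}
Let $(u^*,\alpha^*)\in\cY\times\R^m$ be a cluster point of a BCD sequence.
Then it is a fixed point of \eqref{BCD} and a local minimizer of
\eqref{problem}.
\end{theorem}

\begin{proof}
Put $Z:=Z(\alpha^*)$ and $E:=E_Z$. We verify the three relations in
\eqref{chain} from left to right. Condition \eqref{rule} is closed, so it
holds at $(u^*,\alpha^*)$. Hence $\alpha^*$ minimizes $p(u^*,\cdot)$, and
$p(u^*,\alpha^*)=E(u^*)$.

Take a subsequence converging to $(u^*,\alpha^*)$. Each $\alpha_i^q$ is
either zero or of modulus at least $\tau_i$, so $Z(\alpha^q)=Z$ for all large
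$q$ in this subsequence. For such $q$ we have $p_q=E(u^q)$, so the monotone
sequence $\{p_q\}$ decreases to $E(u^*)$. For the same $q$, \eqref{descent}
and \eqref{sandwich} give
\[
E(u^*)\le p_{q+1}\le E(v)+\frac\vrho2\|v-u^q\|_2^2
\quad\text{for all }v\in\cY .
\]
Choose $v=u^*+s(u-u^*)$ with $u\in\cY$ and $0<s\le1$, and pass to the limit
along the subsequence. By convexity,
\[
E(u^*)\le(1-s)E(u^*)+sE(u)+\frac\vrho2s^2\|u-u^*\|_2^2 .
\]
Subtracting $(1-s)E(u^*)$, dividing by $s$ and letting $s\to0$ yields
$E(u^*)\le E(u)$.

Finally, suppose that $(u,\alpha)\in\cY\times\R^m$ satisfies
\begin{equation}\label{near}
\alpha_i\ne0\ \text{ whenever }\alpha_i^*\ne0,\qquad
\vrho\,\alpha_i(Wu)_i<\lambda_i\ \text{ for all }i\in Z .
\end{equation}
For $i\notin Z$, the $i$th summand of $p(u,\alpha)$ is at least $\lambda_i$.
For $i\in Z$, it is at least
$\frac\vrho2(Wu)_i^2+\lambda_i\|\alpha_i\|_0-\vrho\,\alpha_i(Wu)_i
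\ge\frac\vrho2(Wu)_i^2$. Hence $E(u)\le p(u,\alpha)$, and \eqref{chain}
holds. The conditions \eqref{near} define an open set containing
$\R^n\times\{\alpha^*\}$. Therefore $u^*$ minimizes $p(\cdot,\alpha^*)$ over
$\cY$, and $(u^*,\alpha^*)$ is a local minimizer.
\end{proof}

The results of \cite{ZDL} now follow. Part (a) below is their Theorem 2.2,
and part (b) contains their Theorems 2.3 and 2.4, where $\cY=\R^n$.

\begin{theorem}\label{ZDLtheorem}
\leavevmode
\begin{itemize}
\item[(a)] Every fixed point of \eqref{BCD} is a local minimizer of
\eqref{problem}.
\item[(b)] If $\cY$ is closed and $A^\top A\succ0$, then every BCD sequence
is bounded and so has a cluster point. Each cluster point is a fixed point of
\eqref{BCD} and a local minimizer of \eqref{problem}.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), a fixed point is the cluster point of a constant BCD sequence. For
(b), we have $\frac12\|Au^q-f\|_D^2\le p_q\le p_1$, which bounds $\{u^q\}$
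because $A$ is injective. By \eqref{rule},
$\|\alpha^q\|_2\le\|Wu^q\|_2$, so $\{\alpha^q\}$ is bounded too. In both
cases Theorem \ref{cluster} applies.
\end{proof}

\begin{remark}
Since nothing was differentiated, Theorem \ref{cluster} and its proof remain
valid when $\frac12\|Au-f\|_D^2$ is replaced by any finite convex function of
$u$, such as $\|Au-f\|_1$. They also hold for an arbitrary matrix $W$, with
$\|v-u\|_2$ replaced by $\|W(v-u)\|_2$ in \eqref{sandwich}.
\end{remark}

\subsection{Linear convergence for arbitrary $A$}\label{linear}

This subsection is not needed for Theorem \ref{ZDLtheorem}. The assumption
$A^\top A\succ0$ excludes inpainting and undersampled tomography, and we show
next that it can be dropped when $\cY$ is a polyhedron. This covers $\R^n$ as
well as the orthant and the box used in the experiments of \cite{ZDL}.

We use Hoffman's bound \cite{Hoffman}: if $U=\{x:\ Gx\le h\}$ is nonempty,
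there is a constant $c$ such that $\dist(x,U)\le c\,\|\max(Gx-h,0)\|_2$ for
all $x$. Deriving a linear rate from an error bound and the finiteness of the
set of critical values follows Luo and Tseng \cite{LT}. See also \cite{LP}
for minima of finitely many quadratics.

\begin{theorem}\label{rate}
Let $\cY$ be a polyhedron and let $A$ be arbitrary. For every BCD sequence
there are $u^*\in\cY$, $C>0$ and $\theta\in(0,1)$ such that
$\|u^q-u^*\|_2\le C\theta^q$ for all $q\ge1$. Moreover, all conclusions of
Theorem \ref{ZDLtheorem}(b) hold.
\end{theorem}

\begin{proof}
Fix an index set $Z$ and write $E_Z(u)=\frac12\|Bu-b\|_2^2+\text{const}$. Let
$y$ be the projection of $b$ onto the polyhedron $B\cY$. Then $E_Z$ attains
its minimum $e_Z$ over $\cY$ on $U_Z:=\{u\in\cY:\ Bu=y\}$, and the projection
inequality gives $E_Z(u)-e_Z\ge\frac12\|Bu-y\|_2^2$ for $u\in\cY$. Applying
Hoffman's bound to each of the finitely many sets $U_Z$, we obtain
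$\kappa\ge1$ such that
\begin{equation}\label{growth}
\frac\vrho2\dist(u,U_Z)^2\le\kappa\big(E_Z(u)-e_Z\big)
\quad\text{for all $Z$ and all }u\in\cY .
\end{equation}

Let $Z_q:=Z(\alpha^q)$, so that $p_q=E_{Z_q}(u^q)\ge e_{Z_q}$. Let $w$ be the
point of $U_{Z_q}$ nearest to $u^q$. Use \eqref{descent} and \eqref{sandwich}
with $v=u^q+s(w-u^q)$ and $s=1/(2\kappa)$. By convexity and \eqref{growth},
\begin{equation}\label{contraction}
p_{q+1}\le p_q-(s-\kappa s^2)(p_q-e_{Z_q})
=p_q-\frac1{4\kappa}(p_q-e_{Z_q}).
\end{equation}
The values $p_q$ decrease to some $p_\infty\ge0$, so \eqref{contraction}
forces $e_{Z_q}\to p_\infty$. As $e_Z$ takes finitely many values,
$e_{Z_q}=p_\infty$ for all large $q$. By \eqref{contraction} again,
$p_q-p_\infty$ decays geometrically.

Since $W^\top W=I$, the function $p(\cdot,\alpha^q)$ is strongly convex with
modulus $\vrho$. Its minimizer over $\cY$ is $u^{q+1}$, so
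\[
\frac\vrho2\|u^{q+1}-u^q\|_2^2\le p_q-p(u^{q+1},\alpha^q)\le p_q-p_\infty .
\]
The steps thus decay geometrically, and summing them proves the first claim.
The second follows from $\|\alpha^q\|_2\le\|Wu^q\|_2$ and Theorem
\ref{cluster}.
\end{proof}

\section{An example}\label{example}

The statements about cluster points cannot be upgraded to convergence of
$\{(u^q,\alpha^q)\}$ when ties in \eqref{rule} are broken arbitrarily. Take
$n=d=1$, $m=2$, $\cY=\R$ and
\[
A=D=\vrho=1,\qquad f=\tfrac32,\qquad
W=\tfrac1{\sqrt2}(1,1)^\top,\qquad \lambda_1=\lambda_2=\tfrac14 .
\]
At $u=1$, both entries of $Wu$ equal the threshold $1/\sqrt2$. Hence
$\alpha=(1/\sqrt2,0)^\top$ and $\alpha=(0,1/\sqrt2)^\top$ both satisfy
\eqref{rule}. For either choice the next image is $(f+W^\top\alpha)/2=1$. A
BCD sequence can therefore alternate between the two forever.

By Theorem \ref{cluster}, both pairs are local minimizers of $p$. However,
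$u=1$ is a strict local maximizer of the reduced objective
\[
\min_\alpha p(u,\alpha)
=\tfrac12\big(u-\tfrac32\big)^2+\tfrac12\min\{u^2,1\}.
\]
This is why our proof compares $p$ with a single function $E_Z$ and not with
the reduced objective.

\section{Conclusion}\label{conclude}

The convergence theorems of Zhang, Dong and Lu follow from comparing the
penalty function with one convex function of the image. This comparison
handles cluster points and fixed points in a single argument. Together with
Hoffman's bound, it also gives linear convergence of the images without any
assumption on the imaging operator. As in the three theorems of \cite{ZDL},
the penalty parameter is fixed throughout, and we make no claim about the
outer iterations of the penalty decomposition method.

\end{document}
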